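# The NPMLE for Doubly Censored Current Status Data: A Necessary and Sufficient Condition for Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

In doubly censored current status data the first of two events is uniformly distributed over a window of observed length $C$, and one records only the indicator $\Delta$ that the second event has occurred by the end of the window. Let $G$ be the distribution of the time between the events, $H$ the distribution of $C$, and $F(c)=P(\Delta=1\mid C=c)$. Van der Laan and Jewell (2001) studied the NPMLE $F_n$ and the estimators $\int\psi F_n\,dH$ for Lipschitz $\psi$ with compact support away from zero.

We assume only that $H$ is continuous, and allow every $\psi$ of finite $q$-variation, $q<2$. We prove that these estimators are $n^{1/2}$-consistent, uniformly in $G$, $H$ and the $q$-variation unit ball. They are all asymptotically linear with influence curve $\psi(C)(\Delta-F(C))$ if and only if $G$ charges every open interval on which $\int F(1-F)\,dH>0$. In that case they are efficient. Asymptotic linearity can fail at $q=2$, and the remainder $o_P(n^{-1/2})$ cannot be improved without further assumptions. We also show that $F_n$ converges at rate $n^{-2/5}$ in $L^2(H)$ whenever $\sum_kH([2^k,2^{k+1}))^{1/3}<\infty$.

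*Key words:* doubly censored current status data, nonparametric maximum likelihood estimator, efficiency, convex regression, $p$-variation.

## 1 Introduction

Jewell, Malani and Vittinghoff (1994) introduced the following model in connection with studies of HIV disease. An initial event is uniformly distributed over a window of length $C$. A second event follows after an independent time $T$ with distribution $G$. We observe $n$ independent copies of $(C,\Delta)$, where $\Delta$ indicates that the second event has occurred when the window closes. Thus

$$P(\Delta=1\mid C=c)=F(c)=\frac1c\int_0^cG(t)\,dt=\int(1-t/c)_+\,dG(t).$$

Throughout, the distribution $H$ of $C$ is a continuous distribution on $(0,\infty)$, and $G$ may be any distribution on $[0,\infty]$. We write $F_n$ for the version of $F$ given by any measurably chosen nonparametric maximum likelihood estimator (NPMLE) of $G$. The empirical distributions of $(C,\Delta)$ and $C$ are $P_n$ and $H_n$.

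Van der Laan and Jewell (2001) give two main results. Their Theorem 3.1 is the rate $n^{-2/5}$ for $F_n$ in $L^2(H)$ when $H$ has compact support and $\int dH(c)/c<\infty$. This excludes, for example, the uniform distribution on $(0,1)$. Their Theorem 4.1 concerns $\int r_1(1-F)\,dc$. If $H$ has density $h$ and $\psi=r_1/h$, this is a constant minus $\int\psi F\,dH$. The theorem asserts efficiency of the NPMLE, with remainder $O_P(n^{-4/5})$, under these main assumptions: $\int dH(c)/c<\infty$; $G$ is absolutely continuous; and $\psi$ has a bounded derivative and vanishes outside an interval $(\epsilon,\tau]$ with $F(\epsilon)>0$ and $\tau<\infty$. They leave open whether the restriction near zero can be removed.

We remove that restriction, and with it every assumption on $H$ other than continuity. Let $\|\psi\|_{(q)}$ be the sum of $\sup|\psi|$ and the $q$-variation $\sup(\sum_j|\psi(c_j)-\psi(c_{j-1})|^q)^{1/q}$, where the supremum is over increasing sequences. Put $\Psi_q=\{\psi:\|\psi\|_{(q)}\le1\}$. Functions of bounded variation have finite norm for every $q\ge1$. A Hölder function of order $\alpha$ on a bounded interval has finite norm for $q=1/\alpha$. Our main result, Theorem 4.1, says the following for $q<2$.

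* The error $\sup_{\psi\in\Psi_q}|\int\psi(F_n-F)\,dH|$ is $O_P(n^{-1/2})$, uniformly in $G$ and $H$.
* The estimators are asymptotically linear with influence curve $\psi(C)(\Delta-F(C))$, uniformly over $\Psi_q$, if and only if

$$G(J)>0\quad\text{for every open interval }J\subset(0,\infty)\text{ with }\int_JF(1-F)\,dH>0.\tag{S}$$

* Under (S) they are efficient.

Condition (S) holds for every $H$ if $G$ is strictly increasing. Theorem 4.2 shows that $q<2$ cannot be weakened to $q=2$.

These results also correct the earlier efficiency theorem in two respects. Its hypotheses do not imply (S), so a support condition has to be added. Even with (S), they do not imply any rate for the remainder beyond $o_P(n^{-1/2})$. Proposition 4.1 recovers the order $n^{-4/5}$ under stronger conditions.

The influence curve was found by van der Laan, Bickel and Jewell (1997). For singly censored data, efficiency of smooth functionals is due to Groeneboom and Wellner (1992); see also Huang and Wellner (1995). For the Grenander estimator, Söhl (2015) proved uniform central limit theorems over Hölder balls of order above $1/2$, and Jankowski (2014) studied the effect of flat parts.

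Our model is a convex regression, for which less is known. Balabdaoui and Wellner (2007) and Dümbgen and Rufibach (2009) show that integrated convex and log-concave density estimators are equivalent to the empirical distribution function, but they assume smoothness and curvature bounded away from zero. The Marshall-type inequalities of Dümbgen, Rufibach and Wellner (2007) and Kim, Guntuboyina and Samworth (2018) need no curvature, but give bounds on the integrated error and not asymptotic linearity. We take from these papers the idea of examining one linear piece of the estimator at a time. The main new step, Lemma 4.2, bounds the error on every piece for an arbitrary design, although the likelihood weights $1/\{F_n(1-F_n)\}$ are unbounded.

Section 2 characterizes the NPMLE. Section 3 gives the $L^2$ rate, and Section 4 treats efficiency. Theorems 4.1 and 4.2 do not depend on Section 3. We end with some open questions.

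## 2 Characterization of the NPMLE

### 2.1 The model as a convex regression

Put $x=1/c$ and $f(x)=F(1/x)=\int(1-tx)_+\,dG(t)$. The map $G\mapsto f$ is a bijection onto the class $\mathcal F$ of convex functions from $(0,\infty)$ to $[0,1]$. The measure $f''$ is the image of $t\,dG(t)$ under $t\mapsto1/t$. Members of $\mathcal F$ are nonincreasing and satisfy $|f'(x)|\le1/x$. We use the same symbols $H$ and $\psi$ on both scales; the norm $\|\cdot\|_{(q)}$ is the same on both.

Let $x_1<\dots<x_n$ be the values of $1/C_i$, with indicators $\Delta_i$. By strict concavity of the loglikelihood $\ell$, the fitted values at the $x_i$ are unique. Let $\hat f$ be the broken line through $(0,1)$ and the fitted values, continued as a constant after $x_n$. It belongs to $\mathcal F$, so it is itself an NPMLE. Define

$$v(y)=y(1-y),\qquad \varepsilon_i=\Delta_i-f(x_i),\qquad r_i=\Delta_i-\hat f(x_i).$$

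Let $\rho_i(y)=1/y$ if $\Delta_i=1$ and $\rho_i(y)=-1/(1-y)$ if $\Delta_i=0$. In both cases $\rho_i(y)$ decreases in $y$. The scores $\rho_i=\rho_i(\hat f(x_i))$ are finite, $r_i=v(\hat f(x_i))\rho_i$, and

$$\sum_i\rho_i\{g(x_i)-\hat f(x_i)\}\le0\qquad\text{for all }g\in\mathcal F.\tag{1}$$

### 2.2 The score equations on one linear piece

If $\hat f$ has no knot, then $\hat f\equiv1$ and all $r_i$ vanish. Otherwise let $\tau_1<\dots<\tau_k$ be its knots, which are observations. As in Groeneboom, Jongbloed and Wellner (2001), we express (1) through a twice integrated score process,

$$B(t)=\sum_i\rho_i(t-x_i)_+-\nu t,\qquad \nu=\sum_i\rho_i\hat f(x_i).$$

Taking $g(x)=(1-x/t)_+$ and $g\equiv1$ in (1) gives $B\le0$ and $\sum\rho_i\le\nu$. Now $\hat f$ is a convex combination of the functions $(1-x/\tau_j)_+$, with positive coefficients, and of the constant $1$, with coefficient $\hat f(x_n)$. Hence $B(\tau_j)=0$ for all $j$, and $\sum\rho_i=\nu$ if $\hat f(x_n)>0$.

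The *pieces* are $[0,\tau_1],[\tau_1,\tau_2],\dots,[\tau_k,\infty)$. We discard the last one if $\hat f=0$ on it, since its residuals then vanish. Because $B'(\tau_j-)\ge0\ge B'(\tau_j+)$, there is $w\in[0,1]$ with

$$\sum_{x_i<\tau_j}\rho_i+w\sum_{x_i=\tau_j}\rho_i=\nu .$$

Give the observation $\tau_j$ weight $w$ in the piece on its left and weight $1-w$ in the piece on its right. All other observations have weight one. On a piece $I$ with endpoints $a<b$, let $\omega_i$ be these weights, and let $x\mapsto L_x$ be the line that agrees with $\hat f$. Its slope $L'$ is negative unless $b=\infty$. Sums containing $\omega_i$ run over $x_i\in I$.

**Lemma 2.1** *On every piece the following hold.*

1. *For $t\in I$ we have $\sum\omega_i\rho_i(x_i-t)_+\le0$ if $b<\infty$, and $\sum\omega_i\rho_i(t-x_i)_+\le0$ if $a>0$.*
2. *$\sum\omega_i\rho_i(1-L_{x_i})=0$. If $a>0$, also $\sum\omega_i\rho_iL_{x_i}=0$.*
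3. *$T_I:=\sum\omega_ir_i\ge0$, with equality if $b=\infty$.*

**Proof.** By the choice of weights, each sum in (i) differs from $B(t)$ on $I$ by a constant. Evaluation at $t=b$, respectively $t=a$, shows that the constant is zero. This proves (i).

If $a>0$, then $\sum\omega_i\rho_i=0$. If $b<\infty$, then $\sum\omega_i\rho_i(x_i-a)=B(a)=0$. This gives (ii), because $1-L_x$ is proportional to $x$ when $a=0$, and $L$ is constant when $b=\infty$.

For $b<\infty$, the function $v(L_x)$ on $I$ equals its tangent at $a$ minus $2L'^2\int_a^b(x-t)_+dt$. The tangent is proportional to $x$ if $a=0$. Hence $T_I=-2L'^2\int_a^bB\ge0$. For $b=\infty$, $T_I=v(L)\sum\omega_i\rho_i=0$. □

Note that $\rho_i(1-L_{x_i})=\Delta_i/L_{x_i}-1$, with $0/0=0$.

## 3 $L^2$-consistency

Let $H_k=H([2^k,2^{k+1}))$ and $\Lambda(H)=\sum_{k\in\mathbb Z}H_k^{1/3}$. By Hölder's inequality, $\Lambda(H)<\infty$ if $E|\log C|^{2+\epsilon}<\infty$ for some $\epsilon>0$.

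The rate $n^{-2/5}$ is familiar in convex regression with a regular design (Guntuboyina and Sen, 2015), and can fail for irregular designs (Bellec, 2018). Here only the masses $H_k$ matter for the upper bound. In this section, unspecified constants are absolute unless stated otherwise.

**Theorem 3.1** *For all $G$, $H$ and $n$,*

$$E\int(F_n-F)^2dH\lesssim\Lambda(H)^{3/5}n^{-4/5},$$

*and the same bound holds for the squared Hellinger distance. Conversely, suppose that $H$ has a density whose supremum over each $[2^k,2^{k+1})$ is at most a fixed multiple of its infimum. Then*

$$\liminf_n n^{4/5}\inf_{\tilde F}\sup_GE\int(\tilde F-F)^2dH\gtrsim\Lambda(H)^{3/5},$$

*where the infimum is over all estimators and the constant depends only on that multiple. This includes the case $\Lambda(H)=\infty$.*

We use the bound of Bronshtein (1976): on an interval of length $l$, the convex functions bounded by $b$ and with Lipschitz constant $b/l$ have sup-norm entropy $O(\sqrt{b/\delta})$ at radius $\delta$.

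**Lemma 3.1** *Let $s$ range over the functions $\sqrt g$, or over the functions $\sqrt{1-g}$, with $g\in\mathcal F$. Fix $a\in[0,1]$, $V>0$ and an integer $m\ge1$. Those $s$ with $|s-a|\le V$ on $[1/2,2]$ are covered on $[1,2)$ by $e^{O(m)}$ sup-norm balls of radius $O(V/m^2)$.*

**Proof.** If $g\in\mathcal F$ has oscillation at most $b$ on $[y,2]$, its slope at $x\in(y,2]$ is at most $b/(x-y)$ in absolute value.

If $a\ge2V$, then $|s^2-a^2|\le3aV$ and $s\ge a/2$. It suffices to approximate $s^2$ within $aV/m^2$, which costs entropy $O(m)$.

If $a<2V$, put $S=s^2/(9V^2)$. On $[1,2]$ it is at most $1$ and has Lipschitz constant $2$. We must approximate $\sqrt S$ within $O(m^{-2})$. Let $j_0$ be the least integer with $2^{-j_0}\le m^{-2}$.

Suppose $s^2=1-g$. Then $S$ is concave and nonnegative on $(0,\infty)$. On $[1,2]$ it therefore lies between $S(2)/2$ and $S(2)$ and has Lipschitz constant $S(2)$. Either $S(2)\le4^{-j_0}$, in which case zero is a sufficient approximation, or $4^{-j-1}<S(2)\le4^{-j}$ for some $j<j_0$. In the second case approximate $S$ within $4^{-j}/m^2$, at cost $O(m)$.

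Suppose $s^2=g$. For $0\le j\le j_0$, let $y_j$ be the first point of $[1,2]\cap4^{-j-1}\mathbb Z$ at which $S\le4^{-j}$, or $2$ if there is none. These points have $e^{O(j_0^2)}\le e^{O(m)}$ configurations. We have $S\ge4^{-j}/2$ on $[1,y_j)$ and $S\le4^{-j}$ on $[y_j,2)$, so $1=y_0\le y_1\le\cdots$.

Cut $[y_j,2)$ at the points $y_j+2^l4^{-j}$, $l\ge0$. Bronshtein's bound applies with $b=2\cdot4^{-j}$ on each of the at most $2j+1$ parts. Approximating $S$ there within $2^{-j}/m^2$ costs $O((2j+1)2^{-j/2}m)$ in all, and determines $\sqrt S$ within $O(m^{-2})$ on $[y_j,y_{j+1})$. These costs sum to $O(m)$. On $[y_{j_0},2)$ use zero. □

**Proof of Theorem 3.1.** By scaling, Lemma 3.1 applies to every dyadic block of the $x$-axis. Suppose $\Lambda=\Lambda(H)<\infty$, and fix an integer $M$. Call block $k$ active if $H_k^{1/3}\ge\Lambda/M$. There are at most $M$ active blocks.

Given $s$, let $V_k$ be its oscillation over block $k$ together with its left neighbour. Since $s$ is monotone, $\sum V_k\le2$. For active $k$ put

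$$m_k=\lceil MV_k+MH_k^{1/3}/\Lambda\rceil+1,$$

and let $a_k$ be the value of $s$ at the left end of the block, rounded down to a multiple of $1/M$. Then $\sum m_k\le5M$ and $(a_k)$ is monotone, so $(m_k,a_k)_k$ has $e^{O(M)}$ possible values. Lemma 3.1 with $V=m_k/M$ gives $e^{O(M)}$ brackets on the active blocks, of squared $L^2(H)$ size

$$\lesssim\sum_k H_k(Mm_k)^{-2}\le\Lambda^3/M^4 .$$

The other blocks have total mass at most $\Lambda^3/M^2$. Monotone functions with values in $[0,1]$ have $L^2$ bracketing entropy $O(1/\delta)$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Taking $\delta=1/M$ gives the same bounds on these blocks.

The Hellinger bracketing entropy of the model is therefore $O(\Lambda^{3/4}\delta^{-1/2})$, and its entropy integral is $O(\Lambda^{3/8}\delta^{3/4})$. By van de Geer (2000, Theorem 7.4), if $\sqrt n\delta_n^2$ exceeds a large multiple of this bound at $\delta_n$, then the Hellinger error exceeds $\delta\ge\delta_n$ with probability $O(e^{-c_0n\delta^2})$, for an absolute $c_0>0$. Take $\delta_n\asymp\Lambda^{3/10}n^{-2/5}$ and integrate. The Hellinger distance dominates a multiple of the $L^2(H)$ distance, so the upper bound follows.

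For the converse, take a finite set of blocks with $H_k>0$. Let $\Lambda'$ be the sum of $H_k^{1/3}$ over this set, and put $V_k=H_k^{1/3}/(3\Lambda')$. Let $G$ have mass $1/3$ at each of $0$ and $\infty$, and mass $V_k$ on block $k$, spread so that $f''$ is constant there.

Cut block $k$ into $m_k=\lceil(nH_kV_k^2)^{1/5}\rceil$ equal cells. In each cell we may add a smooth bump whose height is a small multiple of $V_k/m_k^2$. All resulting functions are convex with values in $[1/3,2/3]$. For large $n$, switching one bump gives squared distance and Kullback–Leibler divergence per observation of order $H_kV_k^2/m_k^5\asymp1/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by a multiple of $\sum m_k/n\gtrsim\Lambda'^{3/5}n^{-4/5}$. Let $\Lambda'$ increase to $\Lambda(H)$. □

## 4 Efficiency of smooth functionals

Define the remainder

$$R_n(\psi)=\int\psi(F_n-F)\,dH-P_n\{\psi(C)(\Delta-F(C))\}.$$

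In statements about efficiency, the parameter is $G\mapsto\int\psi F\,dH$, with the measure $\psi\,dH$ held fixed. Probabilities are outer probabilities where necessary.

**Theorem 4.1** *Let $1\le q<2$.*

**(a)** *With the supremum taken over all $n$, all $G$ and all continuous $H$,*

$$\lim_{M\to\infty}\ \sup_{n,G,H}P\Big(\sqrt n\sup_{\psi\in\Psi_q}\Big|\int\psi(F_n-F)\,dH\Big|>M\Big)=0 .$$

**(b)** *For given $G$ and continuous $H$, the following are equivalent:*

1. *condition (S);*
2. *$\sup_{\psi\in\Psi_q}|R_n(\psi)|=o_P(n^{-1/2})$;*
3. *$R_n(\psi)=o_P(n^{-1/2})$ for every infinitely differentiable $\psi$ with compact support in $(0,\infty)$.*

**(c)** *Under (S), the process $\sqrt n\int\psi(F_n-F)\,dH$ converges weakly in $\ell^\infty(\Psi_q)$ to a centered Gaussian process with covariance $\int\psi_1\psi_2F(1-F)\,dH$. Each estimator $\int\psi F_n\,dH$, $\psi\in\Psi_q$, is asymptotically efficient.*

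The proof starts from the identity

$$R_n(\psi)=-\frac1n\sum_i\psi(x_i)r_i-(H_n-H)\{\psi(F_n-F)\}.\tag{2}$$

The second term is a standard empirical process term. We control the first by bounding the error on each piece and then summing over pieces.

### 4.1 The error on one piece

Condition on $x_1,\dots,x_n$. Fix $\gamma\in(0,1/2)$ and $s>4$ with $s(1/2-\gamma)>1$. Implied constants depend only on $\gamma$ and $s$. The letter $W$ denotes a nonnegative random variable, changing from line to line, which is bounded in probability uniformly in $n$, $G$ and the design. Powers of two may have negative exponents.

**Lemma 4.1** *Simultaneously for all intervals $J$, with $V_J=\sum_{x_i\in J}v(f(x_i))$,*

$$\Big|\sum_{x_i\in J}\varepsilon_i\Big|\le W\sqrt n\,\{(1+V_J)/n\}^\gamma .$$

**Proof.** For each power of two $V\in[1,n]$, divide the observations into at most $2n/V$ consecutive blocks with total variance in $[V,V+1]$; the last block may have less. An interval with $V_J<V$ meets at most two blocks. By the inequalities of Doob and Rosenthal, the largest absolute interval sum in a block has $s$-th moment $O(V^{s/2})$.

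Divide these maxima by $\sqrt n(V/n)^\gamma$, and add their $s$-th powers over all blocks and all $V$. The expectation is $\lesssim\sum_V(n/V)(V/n)^{s(1/2-\gamma)}\lesssim1$. For a given $J$, use the least $V$ exceeding $V_J$. □

For a piece $I$, let $N_I$ be its number of observations and $\eta_I=\max_Iv(L)$, both rounded up to a power of two. Thus $N_I\le2n$ and $\eta_I\le1/4$. Put $d=f-L$ and

$$D_I=\sum\omega_i|d(x_i)|,\qquad E_I=\max_{J\subset I}\Big|\sum_{x_i\in J}\varepsilon_i\Big|,$$

where $J$ ranges over intervals. If $\chi$ is monotone with values in $[0,1]$, then $\omega\chi$ is a mixture of indicators of intervals. Hence

$$\Big|\sum\omega_i\chi(x_i)\varepsilon_i\Big|\le E_I.\tag{3}$$

**Lemma 4.2** *Simultaneously for all pieces, $D_I\lesssim E_I+W\sqrt n\,(N_I\eta_I/n)^\gamma$.*

**Proof.** Write $N=N_I$ and $\eta=\eta_I$. The function $d$ is convex. With $d'$ its right derivative, $I$ splits into three consecutive, possibly empty, intervals

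$$\{d>0,\ d'\le0\},\qquad\{d\le0\},\qquad\{d>0,\ d'>0\}.$$

Let $P^-$, $Q$ and $P^+$ be the sums of $\omega_i|d(x_i)|$ over them. If $a=0$, then $d(0+)\le0$, so $P^-=0$. If $b=\infty$, then $d$ is nonincreasing, so $P^+=0$.

For $0<K\le P^+$, let $\mathcal Z$ be the set of observations $z$ in the third interval with

$$\sum_{x_i\ge z}\omega_id(x_i)\ge K/2,\qquad d(z)\ge K/(8N).$$

The two requirements exclude weighted mass at most $K/2$ and $K/8$. Hence $\sum_{z\in\mathcal Z}d(z)\ge3K/8$.

*Step 1: a martingale bound.* Fix an observation $z$ and nonrandom functions $e\ge0$ and $0\le m\le1$ on $(z,\infty)$. Put $\xi_i=e(x_i)\rho_i(f(x_i)-e(x_i))$ if $0<e(x_i)\le f(x_i)$, and $\xi_i=0$ otherwise. In the first case $1+\xi_i$ is the Bernoulli likelihood ratio of $f(x_i)$ to $f(x_i)-e(x_i)$. With the convention $0\cdot\infty=0$, Jensen's inequality gives

$$E\exp\{-m(x_i)\xi_i\}\le E(1+\xi_i)^{-m(x_i)}\le1 .$$

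By the maximal inequality for nonnegative supermartingales,

$$Z(z,e,m)=\max_{y\ge z}\Big\{-\sum_{z<x_i\le y}m(x_i)\xi_i\Big\}$$

satisfies $P(Z\ge u)\le\exp(-u)$. If $z\in I$ and $e\le d$ on $I\cap(z,\infty)$, monotonicity of $\rho_i(\cdot)$ gives

$$\sum_{x_i>z}\omega_i\rho_i\,m(x_i)e(x_i)\ge-Z(z,e,m).\tag{4}$$

The same bound holds to the left of $z$.

*Step 2: the bound for $\min(Q,P^\pm)$.* Let $K=\min(Q,P^+)$, and suppose $K>8E_I+8\sqrt{N\eta}$. Let $\mathcal T$ be the set of observations $t$ in the middle interval with

$$\sum_{x_i>t}\omega_id(x_i)_-\le K/4,\qquad |d(t)|\ge K/(8N).$$

The points meeting the first requirement have weighted mass at least $K/4$. Hence $\sum_{t\in\mathcal T}|d(t)|\ge K/8$.

Fix $t\in\mathcal T$ and $z\in\mathcal Z$. Direct expansion gives the identity

$$v(L_z)\frac{x-t}{z-t}=v(L_x)+\theta(x)\frac{x-z}{z-t},\qquad
\theta(x)=L_t(1-L_z)(1-L_x)+(1-L_t)L_zL_x .$$

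Define $\chi=0$ for $x\le t$, $\chi=1$ for $x\ge z$, and $\chi(x)=v(L_z)(x-t)/\{(z-t)v(L_x)\}$ in between. Since $v(L)$ is concave and nonnegative on $I$, $\chi$ is nondecreasing. Multiplying the inequality of Lemma 2.1(i) by $v(L_z)/(z-t)$ gives

$$\sum\omega_i\chi(x_i)r_i+\sum_{x_i>z}\omega_i\rho_i\theta(x_i)\frac{x_i-z}{z-t}\le0.\tag{5}$$

As $r_i=d(x_i)+\varepsilon_i$, the first sum is at least $K/2-K/4-E_I\ge K/8$.

To treat the second sum, write $\theta(x)=\theta(z)+\theta_1(x-z)$, where $\theta_1=(L_z-L_t)L'\ge0$. On $I$ we have $L\le2\eta$, or $1-L\le2\eta$, or else $\eta=1/4$. In each case $0\le\theta(z)\le4\eta$ and $\theta_1\le4\eta|L'|$.

Let $\lambda$ be the power of two with $\lambda\le d(z)-d(t)<2\lambda$. Then $\lambda\ge\sqrt{\eta/N}$ and $\lambda^2\ge|d(t)|d(z)$. Define

$$e(x)=\lambda\frac{x-z}{z-t},\qquad\sigma=\frac{|f(z)-f(t)|+\lambda}{z-t},\qquad m(x)=\min\{1,\sigma(x-z)/4\}.$$

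For a fixed triple $(t,z,\lambda)$ these are nonrandom. By convexity, $e\le d$ on $I\cap(z,\infty)$. On the same set,

$$\sigma(x-z)\le|L_x-L_z|+3e(x)\le4 .$$

Also $|L'|\le2\sigma$. Thus $\theta$ is there a combination of $1$ and $m$ with coefficients in $[0,32\eta]$. From (4) and (5),

$$Z_{t,z,\lambda}:=Z(z,e,1)+Z(z,e,m)\ge\frac{K\lambda}{256\eta}.\tag{6}$$

For each pair $(N,\eta)$ of powers of two, define

$$U_{N,\eta}=\eta^{s-2}\sum_{t<z}\ \sum_{\lambda\ge\sqrt{\eta/N}}\lambda^{4-s}Z_{t,z,\lambda}^{s-2}.$$

Here $(t,z)$ runs over all pairs of observations whose ranks differ by at most $N$, and $\lambda$ runs over powers of two. This definition does not involve the pieces. Since $s>4$, Step 1 gives

$$EU_{N,\eta}\lesssim\eta^{s-2}\,nN\,(N/\eta)^{(s-4)/2}=(n/N)(N\eta)^{s/2}.\tag{7}$$

On the other hand, summing (6) over $\mathcal T\times\mathcal Z$ gives

$$U_{N,\eta}\gtrsim K^{s-2}\sum_{t\in\mathcal T}|d(t)|\sum_{z\in\mathcal Z}d(z)\gtrsim K^s .$$

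By (7), the sum of $U_{N,\eta}/\{\sqrt n(N\eta/n)^\gamma\}^s$ over all $N\le2n$ and $\eta\le1/4$ has expectation

$$\lesssim\sum_{N,\eta}(n/N)(N\eta/n)^{s(1/2-\gamma)}\lesssim1.$$

Therefore $K\le W\sqrt n(N\eta/n)^\gamma$.

This step did not use the direction of monotonicity of $f$ or $L$, so its mirror image applies to $P^-$. As $\sqrt{N\eta}\le\sqrt n(N\eta/n)^\gamma$, we have shown that on all pieces

$$\min(Q,P^\pm)\le8E_I+W\sqrt n(N\eta/n)^\gamma.$$

*Step 3: the bound for $Q$.* Lemma 2.1(iii) gives $Q\le P^-+P^++E_I$. Hence $Q\le2\max_\pm\min(Q,P^\pm)+E_I$, which is of the required order.

*Step 4: the bound for $P^\pm$.* If $L\ge1/4$ on $I$, Lemma 2.1(ii) reads $\sum\omega_ir_i/L_{x_i}=0$, and (3) gives $P^-+P^+\le4(Q+E_I)$. If $L\le3/4$ on $I$, then $a>0$, and $\sum\omega_ir_i/(1-L_{x_i})=0$ gives the same bound.

In the remaining case $\eta=1/4$ and $b<\infty$. Let $K$ be $P^+$ or $P^-$, and suppose $K>16(Q+E_I+\sqrt N)$. Take $z\in\mathcal Z$, with $\mathcal Z$ defined by reflection in the case of $P^-$. "Beyond $z$" will mean to the right of $z$ for $P^+$ and to the left for $P^-$. Put $\sigma=|f'(z+)|$. We claim that $|L'|\le2\sigma$.

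For $P^-$ this follows from $d'(z)\le0$. For $P^+$, suppose that $|L'|>2\sigma$. We have $L_z>0$, since otherwise $z=b$ and the definition of $\mathcal Z$ gives $K\le2$. For $x\in I$ with $x\ge z$,

$$f(x)\ge L_z-\sigma(x-z)\ge L_z/2.$$

Let $\varphi=\max(L,L_z/4)$. Then $f-\varphi\ge d/2$ for $x\ge z$, and $f-\varphi=d$ for $x\le z$. The function $L_z/\varphi$ is nondecreasing, equals $1$ at $z$, and is at most $4$. Lemma 2.1(ii) and (3) give

$$0=L_z\sum\omega_i\Big(\frac{\Delta_i}{L_{x_i}}-1\Big)\ge\sum\omega_i\frac{L_z}{\varphi(x_i)}\{\Delta_i-\varphi(x_i)\}\ge K/4-Q-4E_I>0 .$$

This contradiction proves the claim.

Beyond $z$ in $I$ we have $\sigma|x-z|\le1$. For $P^+$ this holds because $\sigma<|L'|$. For $P^-$ it holds because $f(z)+\sigma(z-x)\le f(x)\le1$. Put $m(x)=\min(1,\sigma|x-z|)$. Let $u=1-L$ for $P^+$ and $u=L$ for $P^-$. Beyond $z$ we then have $u_x-u_z=\beta m(x)$, with $0\le\beta\le2$.

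Multiply the equation $\sum\omega_i\rho_iu_{x_i}=0$ of Lemma 2.1(ii) by $1-u_z$. This gives

$$\sum\omega_i\chi(x_i)r_i+\sum_{x_i\text{ beyond }z}\omega_i\rho_i\{u_z\beta m(x_i)+\beta^2m(x_i)^2\}=0 .$$

Here $\chi=1$ at and beyond $z$, and $\chi(x)=(1-u_z)/(1-u_x)$ on the other side, so $\chi$ is monotone with values in $[0,1]$. The first sum is at least $K/2-Q-E_I\ge K/4$.

Let $\lambda$ be the power of two with $\lambda\le d(z)<2\lambda$; then $\lambda\ge N^{-1/2}$. By (4) with the constant function $e=\lambda$,

$$Z_{z,\lambda}:=Z(z,\lambda,m)+Z(z,\lambda,m^2)\ge K\lambda/16 .$$

Let $U_N=\sum_z\sum_{\lambda\ge N^{-1/2}}\lambda^{2-s}Z_{z,\lambda}^{s-1}$, summed over all observations, all powers of two $\lambda$ in this range, and both directions. Then $EU_N\lesssim(n/N)N^{s/2}$, while $U_N\gtrsim K^{s-1}\sum_{z\in\mathcal Z}d(z)\gtrsim K^s$. Summing over $N$ as in Step 2 gives $K\le W\sqrt n(N/n)^\gamma$. Together with Step 3 this proves the lemma. □

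### 4.2 Proof of the efficiency theorem

Put $\kappa_n=\max_IN_I\eta_I/n+n^{-1/2}$, with the maximum read as zero if there are no knots. Then $\kappa_n\le3/2$.

**Lemma 4.3** *For $1\le q<2$ there is $\beta>0$ such that*

$$\sup_{\psi\in\Psi_q}\Big|\sum_i\psi(x_i)r_i\Big|\le W\sqrt n\,\kappa_n^\beta,\qquad\sup_{\psi\in\Psi_q}\Big|\sum_i\psi(x_i)\varepsilon_i\Big|\le W\sqrt n .$$

**Proof.** Choose $\gamma\in(1-1/q,1/2)$. Since $V_I\le N_I$, Lemmas 4.1 and 4.2 give

$$D_I+E_I\le W\sqrt n(N_I/n)^\gamma.\tag{8}$$

In particular $D_I\le W\sqrt n$. The function $v$ has Lipschitz constant one, so $V_I\le N_I\eta_I+D_I+1$. A second use of the two lemmas gives

$$D_I+E_I\le W\sqrt n\,(N_I\eta_I/n+n^{-1/2})^\gamma.\tag{9}$$

We next bound $\sum_IT_I$, to which only pieces with $b<\infty$ contribute. By Lemma 2.1(ii),

$$T_I\le\sum\omega_i\Delta_i\le L_a\sum\omega_i\Delta_i/L_{x_i}=L_a\sum\omega_i.$$

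Hence the pieces with $L_a\le n^{-3/4}$ contribute at most $n^{1/4}$ in all.

If $L_b>0$, the same lemma gives $T_I=\sum\omega_ir_i(1-L_b/L_{x_i})$. By (3),

$$T_I\le(D_I+E_I)(L_a-L_b)/L_a,$$

and this is trivially true if $L_b=0$. When $L_a>n^{-3/4}$, the quantity in parentheses in (9) is at most $\min(\kappa_n,5L_a^{2/3})$. Moreover

$$\sum_IL_a^{\gamma/3-1}(L_a-L_b)\le\int_0^1y^{\gamma/3-1}dy=3/\gamma.$$

Therefore

$$0\le\sum_IT_I\le W\sqrt n\,\kappa_n^{\gamma/2}.\tag{10}$$

For a sequence $y$, let $\|y\|_{[p]}=\sup(\sum_k|\sum_{i\in J_k}y_i|^p)^{1/p}$, where the supremum is over families of disjoint intervals of indices. Let $\|y\|_{[\infty]}$ be the largest absolute interval sum.

A sum $\sum_{i\in J}r_i$ consists of terms $T_I$, from pieces whose observations all lie in $J$, and at most two partial sums over other pieces. Each partial sum is bounded by $D_I+E_I$. By Lemma 4.1 it is also bounded by

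$$\sum_{i\in J}\omega_i|d(x_i)|+W\sqrt n(|J|/n)^\gamma.$$

The first bound, with (9) and (10), controls $\|r\|_{[\infty]}$. For the second, (8) and $\sum N_I\le4n$ give $(\sum_ID_I^{1/\gamma})^\gamma\le W\sqrt n$. Together with (10), we obtain

$$\|r\|_{[\infty]}\le W\sqrt n\,\kappa_n^{\gamma/2},\qquad\|r\|_{[1/\gamma]}\le W\sqrt n .$$

Lemma 4.1 also gives $\|\varepsilon\|_{[1/\gamma]}\le W\sqrt n$.

Choose $p>1/\gamma$ with $1/p+1/q>1$. For such exponents, the inequality of Young (1936) states that $|\sum\psi(x_i)y_i|\le K_{p,q}\|\psi\|_{(q)}\|y\|_{[p]}$. The lemma follows from this and

$$\|y\|_{[p]}\le\|y\|_{[1/\gamma]}^{1/(\gamma p)}\,\|y\|_{[\infty]}^{1-1/(\gamma p)}.\qquad □$$

**Proof of Theorem 4.1.** *Part (a).* For $q<2$, the class $\Psi_q$ is Donsker for every distribution (Dudley, 1992). By the quantile transformation, the supremum of $\sqrt n|H_n-H|$ over $\Psi_q$ is bounded in probability uniformly in $H$. Monotonicity of $F_n$ and $F$ gives $\psi(F_n-F)\in3\Psi_q$. Now (a) follows from (2) and Lemma 4.3.

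Cut $(0,\infty)$ into $k$ intervals $J$ of equal $H$-mass. By monotonicity,

$$\int|F_n-F|\,dH\le\sum_J\Big|\int_J(F_n-F)\,dH\Big|+2/k.$$

So (a) implies that $F_n\to F$ in $L^1(H)$, and hence in $L^2(H)$, in probability. The same holds for $\hat f$. Asymptotic equicontinuity of the empirical process in (2) now gives, for every $G$,

$$\sup_{\psi\in\Psi_q}\Big|nR_n(\psi)+\sum_i\psi(x_i)r_i\Big|=o_P(\sqrt n).\tag{11}$$

*Part (b), (i) implies (ii).* If $f\equiv1$, all residuals vanish. Otherwise, by (11) and Lemma 4.3, it suffices to show that $\kappa_n\to0$ in probability. Passing to subsequences, we may assume that $\hat f\to f$ in $L^1(H)$ and $H_n\to H$ uniformly, almost surely.

Suppose that along a further subsequence there are pieces $I_n$ with $N_{I_n}\eta_{I_n}\ge\delta n$, for some $\delta>0$. Then $\eta_{I_n}\ge\delta/2$, and the $H$-mass of $I_n$ stays bounded away from zero. We may assume that the endpoints converge in $[0,\infty]$ to $a<b$, with $H((a,b))>0$.

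The corresponding lines $L^{(n)}$ take values in $[0,1]$ between zero and the right end of $I_n$. We may therefore also assume that they converge to a line $L^\infty$. This line equals $f$ at $H$-almost every point of $(a,b)$. Since $f$ is convex and $H$ has no atoms, $f=L^\infty$ on an open interval of positive $H$-mass.

The distribution $G$ gives no mass to the reciprocal of that interval. By (S), $v(f)=0$ $H$-almost everywhere on it, so $L^\infty\equiv1$ or $L^\infty\equiv0$. The first possibility forces $f\equiv1$. The second gives $\eta_{I_n}\le2L_0^{(n)}\to0$. Both are contradictions.

*Part (b), (iii) implies (i).* If (S) fails, $f$ is affine on an open interval $J$ of the $x$-axis with $H(J)>0$ and $0<f<1$ on $J$. Choose smooth $b_1,b_2,b_3\ge0$ with $\int b_k\,dH=1$, supported on disjoint compact subintervals of $J$ in this order. Choose $\lambda\in(0,1)$ so that

$$\psi=\lambda b_1-b_2+(1-\lambda)b_3$$

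is orthogonal in $L^2(H)$ to the affine functions of $x$.

Then $\int\psi g\,dH\ge0$ for every convex $g$. To see this, subtract from $g$ the secant through two points that separate the three supports. Thus $\int\psi(F_n-F)\,dH\ge0$ for every sample. But $\sqrt nP_n\{\psi(\Delta-F)\}$ has a nondegenerate centered normal limit, so (iii) fails. Since (ii) clearly implies (iii), part (b) is proved.

*Part (c).* The class $\{\psi(C)(\Delta-F(C)):\psi\in\Psi_q\}$ is Donsker, so weak convergence follows from (b). It remains to check that the influence curve is the canonical gradient.

For bounded $k$ with $\int k\,dG=0$, the submodel $(1+uk)\,dG$ has score $Ak(C)(\Delta-F(C))/v(F(C))$, where

$$Ak(c)=\int(1-t/c)_+k(t)\,dG(t).$$

Its inner product with $a(C)(\Delta-F(C))$ is $\int a\,Ak\,dH$. Taking $a=\psi$ shows that $\psi(\Delta-F)$ is a gradient. We show that these scores span a dense subspace of $\{a(\Delta-F):\int a^2v(F)\,dH<\infty\}$.

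We may assume that $F\not\equiv1$. Then $v(F)>0$ exactly on $(c_0,\infty)$, where $c_0=\inf\operatorname{supp}G$. Suppose that $a(\Delta-F)$ is orthogonal to all the scores. Since $\int|(1-t/c)_+-F(c)|\,dG(t)\le2v(F(c))$, Fubini's theorem gives

$$\int a(c)\{(1-t/c)_+-F(c)\}\,dH(c)=0\qquad\text{for }G\text{-almost all }t.$$

Let $\Gamma$ solve $\Gamma''=a(c)c^{-1}dH(c)$ on $(c_0,\infty)$. It is continuously differentiable because $H$ has no atoms. Taking second divided differences in $t$ in the last display shows that $\Gamma$ agrees with an affine function on $\operatorname{supp}G\cap(c_0,\infty)$.

By (S), this set contains $\operatorname{supp}H\cap(c_0,\infty)$, which has no isolated points. Thus $\Gamma'$ is constant on the latter set. It is also constant on each gap of that set, and hence on $(c_0,\infty)$. It follows that $a=0$ $H$-almost everywhere on $(c_0,\infty)$.

The influence curve is therefore a gradient lying in the tangent space. An asymptotically linear estimator with such an influence curve is regular and efficient. □

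### 4.3 The smoothness threshold and the remainder

The next result exploits the bias of a convex fit to a piecewise affine function. Wang (2026) uses such functions to obtain bias in multivariate convex least squares.

**Theorem 4.2** *Let $1/C$ be uniform on $[1/2,3]$. In each of the following cases there are an absolutely continuous, strictly increasing $G$ and a function $\psi(c)$ vanishing outside $[1/2,1]$ with the stated properties.*

**(a)** *Given $\alpha\in(0,1/2]$, $\psi$ is Hölder of order $\alpha$ and $\sqrt nR_n(\psi)$ does not tend to zero in probability. If $\alpha<1/2$, it is not bounded in probability.*

**(b)** *Given positive numbers $\delta_n\to0$, $\psi$ is Lipschitz and $\sqrt nR_n(\psi)/\delta_n$ is not bounded in probability.*

**Proof.** We work on the $x$-scale. Cut $[1,2]$ into $m$ cells by the points $a_j=1+j/m$, $0\le j\le m$. Suppose that $1/4\le f\le3/4$ on $[1/2,3]$, that $f$ has a kink at every $a_j$, and that $f$ is affine on at least half of the cells.

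Let $u(x)=m^2(x-a_{j-1})(x-a_j)$ on the $j$-th cell and $u=0$ outside $[1,2]$. The function $\psi^*=u/v(f)$ is $O(1)$ and has Lipschitz constant $O(m)$. We claim that there is an absolute $c_1>0$ such that, if $m$ exceeds an absolute constant,

$$P\big(\sqrt nR_n(\psi^*)\ge c_1\sqrt m\big)\ge0.8\qquad\text{for all large }n.\tag{12}$$

By consistency and monotonicity, $\hat f\to f$ uniformly on $[3/4,5/2]$ in probability. Let $\varphi$ be continuous and supported in $[1,2]$, with $\varphi'$ of bounded variation. Then $\varphi\{1/v(\hat f)-1/v(f)\}$ tends to zero uniformly and has total variation $O_P(1)$. Its $\|\cdot\|_{(3/2)}$ norm therefore tends to zero. By (11), Lemma 4.3 and $B\le0$,

$$nR_n(\varphi/v(f))=-\sum_i\rho_i\varphi(x_i)+o_P(\sqrt n)=\int|B|\,d\varphi'+o_P(\sqrt n).\tag{13}$$

Since $f$ has a kink at $a_j$, the nearest knot of $\hat f$ converges to $a_j$ in probability. At that knot $B=0$ and the one-sided derivatives of $B$ enclose zero. By Lemma 4.3, the increments of $B'$ on $[3/4,5/2]$ are uniformly $O_P(\sqrt n)$. Hence $B(a_j)=o_P(\sqrt n)$, and (13) gives

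$$nR_n(\psi^*)=2m^2\int_1^2|B|+o_P(\sqrt n).$$

Fix a nonzero smooth $\zeta\ge0$ with compact support in $(0,1)$. On a cell where $f$ is affine, put $\psi_j(x)=\zeta''(m(x-a_{j-1}))$. Integration by parts and convexity give $\int\psi_j(F_n-F)\,dH\ge0$. Thus

$$\sqrt nR_n(\psi_j)\ge Y_j:=-n^{-1/2}\sum_i\psi_j(x_i)\varepsilon_i .$$

Apply (13) with $\varphi=\psi_jv(f)$, whose second derivative is $O(m^2)$, and add over these cells. We obtain

$$\sqrt nR_n(\psi^*)\gtrsim\sum_j(Y_j)_+-o_P(1).$$

The $Y_j$ converge to at least $m/2$ independent centered normal variables with variances of order $1/m$. The sum of their positive parts has mean of order $\sqrt m$ and bounded variance. Chebyshev's inequality proves (12).

We now construct $G$ and $\psi$ by induction. Start with $\psi^{(0)}=0$ and an absolutely continuous $G_0$ that has no mass on $(1/2,1)$, has positive density elsewhere, and satisfies $1/3\le f\le2/3$ on $[1/2,3]$. At stage $k$, the distribution $G_{k-1}$ will be absolutely continuous. Its $f''$ will be carried, within $(1,2)$, by finitely many intervals of total length less than $1/4$.

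Choose $m_k\ge2m_{k-1}$ so large that at least half of the cells miss those intervals. Mix $G_{k-1}$ with the uniform distribution on the points $1/a_j$, giving the latter a weight $\pi_k>0$, where $\sum\pi_k\le1/12$. Then (12) holds under this mixture, for a function $\psi_k^*$.

Put $b_k=m_k^{-\alpha}$ in case (a) and $b_k=2^{-k}/m_k$ in case (b), and let $t_k=c_1b_k\sqrt{m_k}/2$. Choose $n_k>n_{k-1}$ large enough for (12), and in case (b) also so that $\delta_{n_k}\le t_k/k$. By linearity of $R_n$, one of the choices $\psi^{(k)}=\psi^{(k-1)}$ and $\psi^{(k)}=\psi^{(k-1)}+b_k\psi_k^*$ satisfies

$$P\big(\sqrt{n_k}\,|R_{n_k}(\psi^{(k)})|\ge t_k\big)\ge0.4 .$$

Make that choice. Obtain $G_k$ by spreading each atom uniformly over a short interval.

Changing $F$ by at most $\epsilon$ changes the law of $n_k$ observations by at most $n_k\epsilon$ in total variation, and changes $R_{n_k}(\psi)$ by at most $2\epsilon\sup|\psi|$. Changing $\psi$ by at most $\epsilon$ changes $R_{n_k}(\psi)$ by at most $2\epsilon$. We can therefore take the intervals so short, and all later $\pi_l$ and $b_l$ so small, that the limits $G$ and $\psi$ satisfy

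$$P\big(\sqrt{n_k}\,|R_{n_k}(\psi)|\ge t_k/2\big)\ge0.3\qquad\text{for all }k.$$

The distribution $G$ is a total variation limit of absolutely continuous distributions. It has full support because it dominates a positive multiple of every $G_k$ and the grids become dense. In case (a),

$$|\psi(x)-\psi(y)|\lesssim\sum_k\min(m_k^{-\alpha},m_k^{1-\alpha}|x-y|)\lesssim|x-y|^\alpha,$$

and $t_k=c_1m_k^{1/2-\alpha}/2$. In case (b) the Lipschitz constants are summable and $t_k/\delta_{n_k}\ge k$. □

The examples in (b) satisfy (S) and the hypotheses of Theorem 4.1 of van der Laan and Jewell (2001). A faster remainder thus needs further assumptions. The following proof perturbs the estimator towards the truth, a device used by Nickl (2007) and Söhl (2015).

**Proposition 4.1** *Suppose that $\Lambda(H)<\infty$. Let $\psi$ have a Lipschitz derivative and vanish outside a compact interval of $(0,\infty)$ on which $dG$ dominates a positive multiple of Lebesgue measure. Then $R_n(\psi)=O_P(n^{-4/5})$.*

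**Proof.** Let $k=\psi v(\hat f)$. On the support of $\psi$, the slope $\hat f'$ is bounded and $f''$ dominates a positive multiple of Lebesgue measure. Hence $|k''|\le M(\hat f''+f'')$ as measures, for a nonrandom $M$.

The functions $(\hat f+f)/2\pm k/(2M)$ are convex and agree with $(\hat f+f)/2$ near $0$ and $\infty$, so they belong to $\mathcal F$. By (1) and concavity of $\ell$,

$$\Big|\sum_i\psi(x_i)r_i\Big|\le M\sum_i\rho_i(\hat f-f)(x_i)\le M\{\ell(\hat f)-\ell(f)\}.$$

Let $\hat p$ and $p$ be the fitted and true densities of an observation, and $P$ the true law. Concavity of the logarithm gives

$$\ell(\hat f)-\ell(f)\le2n(P_n-P)\log\{(\hat p+p)/(2p)\}.$$

Over a Hellinger ball of radius $\delta$, the expected supremum of $\sqrt n|P_n-P|$ on these functions is $O(\mathcal J(1+\mathcal J/(\delta^2\sqrt n)))$, where $\mathcal J$ is the bracketing entropy integral. The same bound holds for the uniformly bounded functions $\psi(F_n-F)$ (van der Vaart and Wellner, 1996, Theorem 3.4.4 and Lemma 3.4.2).

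By Section 3 we may take $\mathcal J=O(\delta^{3/4})$ and $\delta$ a large multiple of $n^{-2/5}$. Both suprema are then $O_P(n^{-3/10})$, so both terms in (2) are $O_P(n^{-4/5})$. □

## 5 Discussion

Theorem 4.1 separates two properties of the NPMLE. For functionals of finite $q$-variation, $q<2$, root-$n$ consistency needs no assumption on $G$. Asymptotic linearity over this class needs exactly the qualitative condition (S). Neither depends on how $F$ behaves near zero, or on the tails of the continuous distribution $H$.

Some questions are not settled here. When (S) fails, we have not identified the limit law, or the individual functionals that remain asymptotically normal. We have not treated unbounded $\psi$ or monitoring distributions with atoms. Finally, our results do not address the pointwise limit distribution of the NPMLE of $G$, which van der Laan and Jewell (2001) also left open.

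## References

Balabdaoui, F. & Wellner, J.A. (2007). A Kiefer–Wolfowitz theorem for convex densities. *IMS Lecture Notes Monogr. Ser.* **55**, 1–31.

Bellec, P.C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46**, 745–780.

Bronshtein, E.M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17**, 393–398.

Dudley, R.M. (1992). Fréchet differentiability, p-variation and uniform Donsker classes. *Ann. Probab.* **20**, 1968–1982.

Dümbgen, L. & Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli* **15**, 40–68.

Dümbgen, L., Rufibach, K. & Wellner, J.A. (2007). Marshall's lemma for convex density estimation. *IMS Lecture Notes Monogr. Ser.* **55**, 101–107.

van de Geer, S. (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

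Groeneboom, P., Jongbloed, G. & Wellner, J.A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29**, 1653–1698.

Groeneboom, P. & Wellner, J.A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser.

Guntuboyina, A. & Sen, B. (2015). Global risk bounds and adaptation in univariate convex regression. *Probab. Theory Related Fields* **163**, 379–411.

Huang, J. & Wellner, J.A. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case I. *Statistica Neerlandica* **49**, 153–163.

Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* **42**, 625–653.

Jewell, N.P., Malani, H.M. & Vittinghoff, E. (1994). Nonparametric estimation for a form of doubly censored data, with application to two problems in AIDS. *J. Amer. Statist. Assoc.* **89**, 7–18.

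Kim, A.K.H., Guntuboyina, A. & Samworth, R.J. (2018). Adaptation in log-concave density estimation. *Ann. Statist.* **46**, 2279–2306.

van der Laan, M.J., Bickel, P.J. & Jewell, N.P. (1997). Singly and doubly censored current status data: estimation, asymptotics and regression. *Scand. J. Statist.* **24**, 289–308.

van der Laan, M.J. & Jewell, N.P. (2001). The NPMLE for doubly censored current status data. Version of May 15, 2001, University of California, Berkeley.

Nickl, R. (2007). Donsker-type theorems for nonparametric maximum likelihood estimators. *Probab. Theory Related Fields* **138**, 411–449.

Söhl, J. (2015). Uniform central limit theorems for the Grenander estimator. *Electron. J. Statist.* **9**, 1404–1423.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer.

van der Vaart, A.W. & Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer.

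Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

Young, L.C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.* **67**, 251–282.
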